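# On the Rigidity of Interpolation by Score Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the empirical score function over a window can turn a diffusion model that memorizes its training set into one that spreads a density between the training points. This effect has been established for equally spaced points on a line. We ask which other training sets admit it, allowing the smoothing kernel to depend on both time and data. For a class of kernels that includes cubes, balls and Gaussians, we prove that the convex hull of the training set can be generated if and only if the set is a rectangular grid. If singular kernels are allowed, the only sets in general position that qualify are pairs of points and acute triangles. For almost every training set on a line, the generated support has total length at most one smoothing window, regardless of the sample size. In contrast, a nonlinear smoothing rule interpolates every collinear training set.

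## 1 Introduction

Score-based diffusion models generate data by reversing a noising process (Song et al., 2021). The exact minimizer of their training objective is the *empirical score function (ESF)*, which returns only training points. A prominent explanation for why trained models nevertheless produce new samples is that they learn a smoothed ESF, and the smoothing is commonly modeled by a convolution (Scarvelis et al., 2023; Gabriel et al., 2025; Farghly et al., 2025).

The paper *On the Interpolation Effect of Score Smoothing* (henceforth [IE]; see also Chen, 2025) gives a solvable instance of this mechanism. Its training points lie on a line with constant gap $2\Delta$, and the score is averaged over a window whose half-width tends to $\Delta$. Under a piece-wise linear approximation of the ESF, the generated distribution then has positive density on the whole segment spanned by the data.

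Equal spacing looks like a convenience that makes the formulas explicit. One might expect that a well-chosen kernel, perhaps varying over time, would do the same for other data. This leads to our question: *which training sets can be interpolated by convolving their score?*

In this work, we will show that equal spacing is the cause of the effect. On a line, both the spacing and the limiting window of [IE] are forced, and for generic data at most one window's length can be covered. In higher dimensions, regular kernels interpolate exactly the rectangular grids, while singular kernels add one further family in general position, the acute triangles. We also show that a nonlinear rule, which [IE] introduced to obtain rotation invariance, interpolates collinear data with any spacing. All results concern the exact ESF, and the negative ones cover both deterministic and stochastic samplers.

### 1.1 Notations

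The training set $S=\{y_1,\dots,y_n\}$ consists of $n\ge2$ distinct points. Its convex hull is $P$, the Euclidean projection onto $P$ is $\Pi$, and $u_P$ is the uniform distribution on $P$. We write $N(x)$ for the training point nearest to $x$ when it is unique. We use $|\cdot|$ for both the Euclidean norm and Lebesgue measure, and $\partial f$ for the subdifferential of a convex function $f$.

## 2 Background

Let $p_t^{(n)}=\frac1n\sum_k\mathcal N(y_k,tI)$ be the noised empirical distribution, and define the convex functions

$$\varphi_t(x)=t\log\sum_{k}\exp\frac{x\cdot y_k-|y_k|^2/2}{t},\qquad \varphi(x)=\max_k\big(x\cdot y_k-\tfrac12|y_k|^2\big).$$

The ESF is $\nabla\log p_t^{(n)}(x)=(\nabla\varphi_t(x)-x)/t$. The maximum defining $\varphi$ is attained at the nearest training points, and

$$\varphi(x)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,S)^2,\qquad \varphi\le\varphi_t\le\varphi+t\log n.\tag{1}$$

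A *kernel* is a probability measure $K$ with mean zero and finite second moment. We write $(K*f)(x)=\mathbb E f(x+\xi)$ with $\xi\sim K$. A *schedule* is a measurable family of kernels $(K_t)_{0<t\le t_0}$ with uniformly bounded second moments. It may depend arbitrarily on $S$ and need not converge as $t\to0$.

The smoothed score is $(M_t(x)-x)/t$, where $M_t=K_t*\nabla\varphi_t$. After the change of time $t=t_0e^{-2u}$, the denoising dynamics becomes

$$dX_u=(1+\eta^2)\big(M_t(X_u)-X_u\big)\,du+\eta\sqrt{2t}\,dW_u,\qquad X_0\sim p_{t_0}^{(n)},\tag{2}$$

where $W$ is a Brownian motion. The choice $\eta=0$ gives the probability flow ODE, and $\eta=1$ gives the reverse SDE.

The schedule *generates* $\hat p$ if $X_u$ converges almost surely as $u\to\infty$ and the limit has law $\hat p$. It *interpolates* $S$ if moreover $\operatorname{supp}\hat p=P$. Our negative results hold for every $\eta\ge0$, and our constructions use $\eta=0$.

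The component of (2) normal to the affine hull of $S$ is linear and tends to zero. The tangential component is again of the form (2), with each $K_t$ replaced by its projection (cf. [IE]; Farghly et al., 2025). Except in Section 3.5, we therefore **assume that $S$ affinely spans $\mathbb R^d$**. Thus $d$ is the dimension of the hidden subspace, and assumptions on kernels refer to their projections.

## 3 Mathematical Analysis

### 3.1 From a schedule to a single kernel

An *averaged kernel* of a schedule is a weak limit point of $\frac1U\int_0^UK_{t_0e^{-2u}}\,du$ as $U\to\infty$. For a probability measure $K$ with finite second moment, define the closed set

$$\operatorname{Fix}(K)=\{x:\ x\in\partial(K*\varphi)(x)\}.$$

When ties have probability zero, this is the set on which $\mathbb E N(x+\xi)=x$.

**Lemma 1.** *Every schedule has an averaged kernel. If the schedule generates $\hat p$, then $\operatorname{supp}\hat p\subseteq\operatorname{Fix}(K)\subseteq P$ for each averaged kernel $K$.*

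Call $K$ *exact* for $S$ if, for every $x\in\mathbb R^d$, the point $N(x+\xi)$ is almost surely unique and

$$\mathbb E\,N(x+\xi)=\Pi(x).\tag{3}$$

**Lemma 2.** *A kernel $K$ is exact if and only if $P\subseteq\operatorname{Fix}(K)$. Hence every averaged kernel of an interpolating schedule is exact. Conversely, if $K$ is exact, then the constant schedule $K_t\equiv K$ interpolates $S$.*

These lemmas are proved in Appendices A.1–A.3. Interpolation is thus possible precisely when some additive noise makes rounding to the nearest training point unbiased on $P$.

### 3.2 Training data on a line

Let $d=1$ and $y_1<\dots<y_n$, with gaps $g_k=y_{k+1}-y_k$ and midpoints $a_k=(y_k+y_{k+1})/2$.

**Proposition 3.** *Some schedule interpolates $S$ if and only if all gaps have a common value $2\Delta$. In that case the only exact kernel is the uniform distribution on $[-\Delta,\Delta]$.*

The proof is in Appendix A.4. One could still hope to cover most of the segment when the spacing is uneven. The next result rules this out for local kernels.

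**Theorem 4.** *Suppose that $g_1,\dots,g_{n-1}$ are algebraically independent over $\mathbb Q$, which holds almost surely when the training points have a joint density. If a schedule with $\operatorname{supp}K_t\subseteq[-\tau_t,\tau_t]$ generates $\hat p$, then*

$$|\operatorname{supp}\hat p|\le2\tau,\qquad\text{where }\tau=\limsup_{t\to0}\tau_t.\tag{4}$$

*Equality is attained by the constant uniform window with $2\tau=\min_kg_k$.*

The theorem is proved in Appendix A.5. With equal spacing the generated support is $n-1$ windows long, and after almost any perturbation of the data it is at most one window long.

In particular, suppose the data are drawn independently from a bounded density $p$. Almost surely, every schedule in Theorem 4 satisfies

$$\operatorname{TV}(\hat p,p)\ge1-2\tau\|p\|_\infty.$$

If the window shrinks as $n$ grows, the total variation error therefore tends to one, however the kernel is adapted to the data.

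### 3.3 Higher dimensions: rectangular grids

Call a schedule *regular* if for each $r>0$ there is $C_r$ such that $K_t(B)\le C_r|B|$ for all $t$ and all Borel sets $B\subseteq\{|\xi|\ge r\}$. Cubes, balls and Gaussians in the ambient space give regular schedules for every bounded choice of widths, including widths that tend to zero. Indeed, their projected densities are at most $C|\xi|^{-d}$ at every scale.

A *rectangular grid* is, up to a rigid motion, a product of $d$ equally spaced finite sets. The spacings may differ between axes.

**Theorem 5.** *In every dimension, the following are equivalent:*

*(a) some regular schedule interpolates $S$;*

*(b) some regular schedule generates $\hat p$ with $\operatorname{KL}(u_P\|\hat p)<\infty$;*

*(c) $S$ is a rectangular grid.*

The proof is in Appendix A.6. Condition (b) is the guarantee given by Corollary 5 of [IE], so the theorem determines how far that guarantee extends under regular smoothing.

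### 3.4 Singular kernels and nonlinear manifolds

We next remove the regularity assumption. For $d\ge2$, say that $S$ is in *general position* if each facet $F$ of $P$ contains exactly $d$ training points, and no training point outside $F$ projects orthogonally onto the relative boundary of $F$.

**Theorem 6.** *Let $d\ge2$ and let $S$ be in general position. Some schedule interpolates $S$ if and only if $S$ is the vertex set of an acute triangle.*

*For an acute triangle with circumcenter $o$ and angles $\alpha_1,\alpha_2,\alpha_3$, an exact kernel is the law of $o-\zeta$, where $\zeta$ is drawn as follows. Choose the side opposite $\alpha_i$ with probability proportional to $\tan\alpha_i$, and then choose a uniform point on that side.*

The theorem is proved in Appendix A.7. Points with a joint density in an ambient space are almost surely in general position within their affine hull. Together with Proposition 3, this shows that **almost no training set of four or more points, in any dimension, can be interpolated by any schedule**.

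For data on a curved manifold, one would want to generate the manifold rather than the convex hull. Isotropic smoothing is rigid for this goal as well.

**Proposition 7.** *Suppose that every $K_t$ is invariant under orthogonal maps and that the schedule generates $\hat p$. If any two training points are joined by a Lipschitz path in $\operatorname{supp}\hat p$, then all training points have the same nearest-neighbor distance.*

The proof is in Appendix A.8. If $n\ge3$ and the pairwise distances are distinct, the generated support therefore contains no connected $C^1$ manifold passing through $S$.

### 3.5 A nonlinear rule that interpolates uneven data

Now let $S$ lie on a line in an ambient space of dimension at least two. Appendix A.3 of [IE] proposes replacing the score $s(x)$ by the element of least norm in

$$\Big\{\frac1{2\tau}\int_{-\tau}^{\tau}s(x+rv)\,dr:\ |v|=1\Big\}.\tag{5}$$

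In the example studied there, this rule agrees with cube averaging. On other data the two behave very differently.

**Proposition 8.** *For every collinear $S$ and every fixed $\tau\ge\max_kg_k$, the probability flow ODE driven by rule (5), applied to the ESF, generates a distribution whose support is $P$.*

The proof is in Appendix A.9. Tilting the segment in (5) changes its projected length, so the rule can select a different effective window at each location.

## 4 Illustrations

The following examples can be computed by hand.

**Three points on a line.** Let $K$ be uniform on $[-\tau,\tau]$. By (1),

$$(K*\varphi)'(x)-x=\frac{\operatorname{dist}(x-\tau,S)^2-\operatorname{dist}(x+\tau,S)^2}{4\tau}.\tag{6}$$

For $0<\varepsilon<1$, this gives:

| $S$ | $\tau$ | $\operatorname{Fix}(K)$ |
|---|---|---|
| $\{0,2,4\}$ | $1$ | $[0,4]$ |
| $\{0,2,4+\varepsilon\}$ | $1$ | $[0,2]\cup\{3+\varepsilon/2,\ 4+\varepsilon\}$ |
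| $\{0,2,4+\varepsilon\}$ | $1+\varepsilon/2$ | $\{1\}\cup[2+\varepsilon/2,\ 4+\varepsilon]$ |

Tuning the window to one gap loses the other.

**A right triangle.** Let $S=\{(0,0),(a,0),(0,b)\}$ and $\xi=(aU,-bU)$, with $U$ uniform on $[-\frac12,\frac12]$. For $x\in P$, rounding $x+\xi$ to $\{0,a\}\times\{0,b\}$ is unbiased and almost surely avoids $(a,b)$. This kernel is therefore exact, so Theorem 6 needs its general position assumption.

## 5 Discussions and Limitations

Interpolation requires the limiting tangential drift to vanish on a continuum. A convolution must achieve this cancellation everywhere with a single kernel, which forces the data to have a repeating geometry. Proposition 8 shows that a rule that adapts to location avoids the obstruction on a line. Our results thus limit convolution as a model of exact interpolation, while leaving the broader smoothing hypothesis intact.

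**Limitations.** Our statements concern the zero-noise limit, and the collapse can be slow. In the second row of the table, the drift (6) moves samples away from $3+\varepsilon/2$ only by a factor $(t_0/t)^{\varepsilon/4}$, which early stopping can easily hide. We do not exclude good approximation in Wasserstein distance. Signed or spatially varying kernels are not covered, and neither are samplers whose trajectories fail to converge. Theorem 4 is proved only for $d=1$. Finally, we have not classified the sets outside general position that admit a singular exact kernel.

## 6 Related works

**Score smoothing.** Scarvelis et al. (2023) showed that smoothed scores point toward barycenters of training points. Gabriel et al. (2025) studied the bias and variance of convolved scores, and Farghly et al. (2025) showed that smoothing the log-density adapts to a data manifold. These last two analyses work at positive noise levels and are compatible with ours. Our question comes from [IE]. Chen (2025) relates its smoothed score to regularized ReLU networks, again for equally spaced data.

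**Dithered quantization.** That uniform noise makes a uniform quantizer unbiased is classical (Lipshitz et al., 1992), as is the extension to lattices (Kiraç & Vaidyanathan, 1996). This fact underlies the constructions in Proposition 3 and Theorem 5. Akyol & Rose (2013) treat nonuniform quantizers by dithering after a change of coordinates. Our contribution here is the converse for arbitrary finite sets and its link to the denoising dynamics.

**Random utility models.** The function $K*\varphi$ is a perturbed maximum, whose convex duality is well known (Berthet et al., 2020). For a simplex, (3) asks for linear choice probabilities. Obstructions and singular examples for linear demand appear in Jaffe & Weyl (2010) and Armstrong & Vickers (2015). Closest to Theorem 6, Jain et al. (2026) show that sparsemax is a perturbed argmax exactly when there are at most three alternatives, using noise on the perimeter of a triangle. This settles (3) for regular simplices, and our triangle kernel reduces to theirs in the equilateral case. Theorem 6 treats all sets in general position, with any number of points.

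## References

E. Akyol and K. Rose. On constrained randomized quantization. *IEEE Transactions on Signal Processing*, 61(13), 2013.

[IE] Anonymous. On the interpolation effect of score smoothing. Manuscript under double-blind review.

M. Armstrong and J. Vickers. Which demand systems can be generated by discrete choice? *Journal of Economic Theory*, 158:293–307, 2015.

Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

Z. Chen. On the interpolation effect of score smoothing in diffusion models. arXiv:2502.19499, 2025.

T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis, and J. Pidstrigach. Diffusion models and the manifold hypothesis: Log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.

F. Gabriel, F. Ged, M. Han Veiga, and E. Schertzer. Kernel-smoothed scores for denoising diffusion: A bias-variance study. arXiv:2505.22841, 2025.

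S. Jaffe and E. G. Weyl. Linear demand systems are inconsistent with discrete choice. *B.E. Journal of Theoretical Economics*, 10(1), 2010.

S. Jain, A. Seth, and Y. Tomar. When can entmax be sampled by additive score noise? arXiv:2612.17151, 2026.

A. Kiraç and P. P. Vaidyanathan. Results on lattice vector quantization with dithering. *IEEE Transactions on Circuits and Systems II*, 1996.

S. Lipshitz, R. Wannamaker, and J. Vanderkooy. Quantization and dither: A theoretical survey. *Journal of the Audio Engineering Society*, 1992.

C. Scarvelis, H. Sáez de Ocáriz Borde, and J. Solomon. Closed-form diffusion models. arXiv:2310.12395, 2023.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

## A Appendix

**Notations.** We write $\Phi=K*\varphi$ and $\Psi(x)=\max_{y\in P}(x\cdot y-|y|^2/2)$, so that $\nabla\Psi=\Pi$. By dominated convergence, the directional derivatives of $\Phi$ are

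$$\Phi'(x;v)=\mathbb E\max\{v\cdot y:\ y\in S\text{ is nearest to }x+\xi\}.\tag{7}$$

Consequently all subgradients of $\Phi$ lie in $P$. Also, if $N(x+\xi)$ is almost surely unique and has mean $x$, then $x\in\operatorname{Fix}(K)$.

### A.1 Proof of Lemma 1

The time averages have bounded second moments. Along some sequence $U_j\to\infty$ they therefore converge weakly to a probability measure $K$. Along any such sequence, integrals of Lipschitz functions converge too, and $K$ is a kernel. Put $\Phi_u=K_t*\varphi_t$ with $t=t_0e^{-2u}$. By (1),

$$\frac1{U_j}\int_0^{U_j}\Phi_u(z)\,du\to\Phi(z)\qquad\text{for every }z.$$

The martingale term in (2) has finite total quadratic variation, so it is almost surely bounded. On a trajectory with $X_u\to x$, integrating (2) and dividing by $U$ then gives $\frac1U\int_0^UM_t(X_u)\,du\to x$. By convexity,

$$\Phi_u(z)\ge\Phi_u(X_u)+M_t(X_u)\cdot(z-X_u).$$

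The functions $\Phi_u$ are uniformly Lipschitz and the $M_t$ are uniformly bounded. Averaging over $[0,U_j]$ and passing to the limit yields $\Phi(z)\ge\Phi(x)+x\cdot(z-x)$ for every $z$. Thus $x\in\operatorname{Fix}(K)$. This set is closed, and it lies in $P$ by (7). □

### A.2 Two auxiliary lemmas

**Lemma 9.** *Let $K$ be a probability measure with finite second moment. Suppose any two points of $S$ are joined by a Lipschitz path in $\operatorname{Fix}(K)$. Then $K$ has mean zero, $\Phi(x)=|x|^2/2$ at every point joined to $S$ by such a path, and almost surely*

$$|z\cdot\xi|\le|z|^2/2\qquad\text{for all }z\in S-S.\tag{8}$$

*In particular, $K$ has compact support.*

*Proof.* Let $\gamma$ be such a path. For $h$ of either sign,

$$\Phi(\gamma(s+h))-\Phi(\gamma(s))\ge\gamma(s)\cdot(\gamma(s+h)-\gamma(s)).$$

Hence $(\Phi\circ\gamma)'=\gamma\cdot\gamma'$ almost everywhere. It follows that $\Phi(x)-|x|^2/2$ takes a single value $c$ at all the points in question.

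Let $b=\mathbb E\xi$. For $y\in S$ we have $\varphi(y+\xi)\ge|y|^2/2+y\cdot\xi$. Thus $c\ge y\cdot b$, with equality exactly when $y$ is almost surely a nearest point to $y+\xi$.

If $y$ is a vertex of $P$, choose $v$ such that $y$ uniquely maximizes $v\cdot y$ over $S$. Since $y\in\partial\Phi(y)$, we have $\Phi'(y;v)\ge v\cdot y$. By (7), $y$ is then almost surely a nearest point to $y+\xi$. Therefore $y\cdot b=c$ at every vertex.

The vertices affinely span $\mathbb R^d$, so $b=0$ and $c=0$. Equality consequently holds for every $y\in S$. This says that $|\xi|\le|y+\xi-y'|$ almost surely for all $y,y'\in S$, which is (8). □

**Lemma 10.** *Let $M_t(x)$ be continuous, and Lipschitz in $x$ locally uniformly in $t\in(0,t_0]$. If $\sup_x|M_t(x)-\Pi(x)|\le C\sqrt t$, then (2) with $\eta=0$ converges from every initial point, and its limit law has support $P$.*

*Proof.* Put $C_0=C\sqrt{t_0}$ and $\rho(u)=\operatorname{dist}(X_u,P)$. Then $(\rho^2/2)'\le-\rho^2+C_0e^{-u}\rho$, so $\rho(u)\le(\rho(0)+C_0u)e^{-u}$. The speed is at most $\rho(u)+C_0e^{-u}$, which is integrable. Hence $X_u$ converges to a point of $P$.

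Suppose the closed ball $B(z,2r)$ lies in $P$, and choose $U$ with $C_0e^{-U}<r$. Inside $P$ the speed is at most $C_0e^{-u}$, so a trajectory in $B(z,r)$ at time $U$ remains in $B(z,2r)$. This event has positive probability, because the flow up to time $U$ is a homeomorphism of $\mathbb R^d$ and $X_0$ has a positive density. □

### A.3 Proof of Lemma 2

Exactness implies $P\subseteq\operatorname{Fix}(K)$ by (7). Conversely, suppose $P\subseteq\operatorname{Fix}(K)$. Lemma 9 gives $\Phi(y)=|y|^2/2$ on $P$, and the subgradient inequalities at the points $y\in P$ give $\Phi\ge\Psi$. For any $x$ and any $y\in\partial\Phi(x)\subseteq P$,

$$\Phi(x)\le\Phi(y)+y\cdot(x-y)=x\cdot y-|y|^2/2\le\Psi(x).$$

Thus $\Phi=\Psi$, which is differentiable. Apply (7) to $\pm v$, where $y\mapsto v\cdot y$ is injective on $S$. Since $\Phi'(x;v)+\Phi'(x;-v)=0$, the nearest point is almost surely unique. Then (7) gives (3). The claim about averaged kernels follows from Lemma 1.

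Finally, let $K$ be exact and put $f=K*\varphi_t$. By (1), $\Psi\le f\le\Psi+t\log n$. Let $v=\nabla f(x)-\Pi(x)$. Since $f$ is convex and $\Pi$ is 1-Lipschitz,

$$\Psi(x)+\nabla f(x)\cdot v\le f(x+v)\le\Psi(x)+\Pi(x)\cdot v+\tfrac12|v|^2+t\log n.$$

Hence $|v|^2\le2t\log n$, and Lemma 10 applies. □

### A.4 Proof of Proposition 3, and restriction to faces

Let $K$ be exact. By (8), $|\xi|\le\min_kg_k/2$. For $x\in[y_k,y_{k+1}]$ we therefore have $N(x+\xi)\in\{y_k,y_{k+1}\}$ almost surely, and (3) becomes

$$\mathbb P(\xi>a_k-x)=(x-y_k)/g_k.$$

Thus $\xi$ is uniform on $[-g_k/2,g_k/2]$ for every $k$, and all gaps agree. Conversely, when the gaps agree, the same calculation shows that this kernel satisfies $P\subseteq\operatorname{Fix}(K)$. Lemma 2 completes the proof. □

**Restriction to faces.** Let $K$ be exact in any dimension, and let $F$ be a face of $P$ of positive dimension. For $x\in F$, the random point $N(x+\xi)\in P$ has mean $x$, so it lies in $F$ almost surely. The nearest point within $S\cap F$ depends only on the projection of $\xi$ onto the directions of $F$. By Lemma 2, the projected kernel is therefore exact for $S\cap F$.

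In particular, if $y$ and $y+e$ are consecutive training points on an edge, then for each $s\in[0,1]$,

$$N(y+se+\xi)\in\{y,y+e\}\ \text{ a.s.},\qquad e\cdot\xi/|e|^2\sim\operatorname{Unif}[-\tfrac12,\tfrac12].\tag{9}$$

### A.5 Proof of Theorem 4

Algebraic independence holds almost surely because there are countably many nonzero rational polynomials, each with a null zero set.

Let $K$ be an averaged kernel, which is supported in $[-\tau,\tau]$. Let $G$ be the distribution function of $-\xi$. Put $f=G'$ where this derivative exists and is finite, and $f=0$ elsewhere. Then $A=\{f\ne0\}\subseteq[-\tau,\tau]$. By Lemma 1, it suffices to show that $|\operatorname{Fix}(K)|\le|A|$.

Write $m=n-1$. The right derivative of $\Phi$ is

$$\Phi'_+(x)=y_1+\sum_{k=1}^mg_kG(x-a_k).$$

It equals $x$ at all but countably many points of $\operatorname{Fix}(K)$. Almost every such point is an accumulation point of the others, and $G$ is differentiable almost everywhere. Hence there is a Borel set $E\subseteq\operatorname{Fix}(K)$ of full measure such that

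$$\sum_{k=1}^mg_kf(x-a_k)=1\qquad\text{for all }x\in E.\tag{10}$$

Fix $x\in\mathbb R$ and $L\in\mathbb N$. For $j\in\mathbb Z^m$, write $g^j=\prod_kg_k^{j_k}$ and $x_j=x+\sum_kj_ka_k$, and set $h_j=g^{-j}f(x_j)$. Define

$$J(x)=\{j\in\{1,\dots,L\}^m:x_j\in E\},\qquad I(x)=\{i\in\{0,\dots,L\}^m:x_i\in A\}.$$

Let $\mathbf e_k$ be the standard basis vectors of $\mathbb Z^m$. For $j\in J(x)$, equation (10) at $x_j$ reads

$$\sum_{k=1}^mh_{j-\mathbf e_k}=g^{-j}.$$

Thus the real numbers $g^{-j}$, $j\in J(x)$, lie in the $\mathbb Q$-span of $\{h_i:i\in I(x)\}$. They are linearly independent over $\mathbb Q$, because the gaps are algebraically independent. Therefore $\#J(x)\le\#I(x)$.

Integrating this inequality over $x\in\mathbb R$ gives

$$L^m|E|\le(L+1)^m|A|.$$

Letting $L\to\infty$, as in the usual Følner averaging argument, proves (4).

**Equality.** Let $K_t\equiv K$ be uniform on $[-\tau,\tau]$ with $2\tau=\min_kg_k$. The continuous function $b(x)=\Phi'(x)-x$ vanishes on a shortest gap. Moreover, $M_t(x)=(\varphi_t(x+\tau)-\varphi_t(x-\tau))/(2\tau)$, so (1) gives

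$$|M_t-\Phi'|\le t\log n/(2\tau).\tag{11}$$

Every ODE trajectory is bounded, since $M_t$ takes values in $P$. Suppose its lower and upper limits are $\alpha<\beta$. If $b\ne0$ at some point of $(\alpha,\beta)$, that point can eventually be crossed in only one direction, which is a contradiction. Otherwise, (11) bounds the speed in $(\alpha,\beta)$ by an integrable function of $u$, which is again a contradiction. So trajectories converge. The second paragraph of the proof of Lemma 10 now shows that the support contains the shortest gap. □

### A.6 Proof of Theorem 5

**(b) implies (a).** Finite divergence gives $P\subseteq\operatorname{supp}\hat p$, and Lemma 1 gives the reverse inclusion.

**(c) implies (b).** Take $K_t$ uniform on $\prod_i[-\Delta_i,\Delta_i]$, where the $2\Delta_i$ are the spacings. The dynamics and the initial law both factor over the axes, so we may assume $d=1$.

The number $\varphi_t'(w)$ is the mean of $S$ under weights proportional to $e^{-(w-y)^2/(2t)}$. The number $\varphi_t'(w+2\Delta)-2\Delta$ is the mean of $S-2\Delta$ under the same weight function. The latter set arises from $S$ by deleting its largest point and adding a new smallest one, so its mean is smaller. Hence

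$$M_t'(x)=\frac{\varphi_t'(x+\Delta)-\varphi_t'(x-\Delta)}{2\Delta}\le1.$$

The flow maps are therefore 1-Lipschitz. So is their limit $T:\mathbb R\to P$, which exists by (11) and Lemma 10.

Put $\epsilon=t_0\log n/(2\Delta)$. By (11), the curve $y_n+\epsilon e^{-2u}$ is a subsolution of the ODE, so $T(y_n+\epsilon)=y_n$. Likewise $T(y_1-\epsilon)=y_1$. Thus $T$ maps $J=[y_1-\epsilon,y_n+\epsilon]$ onto $P$. Since $T$ does not increase length, every Borel set $B\subseteq P$ satisfies

$$\hat p(B)\ge\Big(\min_Jp_{t_0}^{(n)}\Big)\,|J\cap T^{-1}B|\ge\Big(\min_Jp_{t_0}^{(n)}\Big)\,|B|.$$

So $du_P/d\hat p$ is bounded, which proves (b).

**(a) implies (c).** An averaged kernel $K$ is exact and compactly supported. It has a bounded density outside each neighborhood of the origin, since the regularity bounds pass to weak limits on open sets. We show by induction on $d$ that such a kernel forces a grid. The case $d=1$ is Proposition 3.

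*Step 1: the edges at each vertex are orthogonal.* Translate a vertex of $P$ to $0$. For $z\in S\setminus\{0\}$, let $A_z(x)$ be the event that $x+\xi$ is strictly closer to $z$ than to $0$. Then

$$\mathbb P(A_z(x))=G_z(z\cdot x),\qquad G_z(r):=\mathbb P(z\cdot\xi>|z|^2/2-r).$$

By (8), $G_z(r)=0$ for $r\le0$, and $A_z(x)$ confines $\xi$ to a slab of width at most $|x|$ along the hyperplane $z\cdot\xi=|z|^2/2$.

Consider distinct $z,z'$ and small $x$. If they are parallel, their slabs are disjoint. Otherwise, the intersection of the slabs with $\operatorname{supp}K$ has volume $O(|x|^2)$ and stays away from the origin. In both cases,

$$\mathbb P(A_z(x)\cap A_{z'}(x))=O(|x|^2).\tag{12}$$

If none of these events occurs, the nearest point is $0$. If only $A_z(x)$ occurs, it is $z$. Hence (3) gives

$$\Pi(x)=\sum_{z\ne0}z\,G_z(z\cdot x)+O(|x|^2).\tag{13}$$

Let $e_1,\dots,e_m$ be the training points next to $0$ on the edges at $0$. For $0<s<1$, (9) implies $A_z(se_i)\subseteq A_{e_i}(se_i)$ up to a null set. By (12),

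$$G_z(r)=O(r^2)\qquad\text{whenever }z\ne e_i\text{ and }z\cdot e_i>0.\tag{14}$$

On the other hand, (9) gives $G_{e_j}(r)=r_+/|e_j|^2$ for small $r$. So (14) forces $e_i\cdot e_j\le0$ for $i\ne j$.

Every $z\in S\setminus\{0\}$ is a nonnegative combination of the $e_i$, and hence has positive inner product with one of them. Thus (14) applies to every $z$ other than $e_1,\dots,e_m$, and (13) reduces to

$$\Pi(x)=\sum_ie_i\,\frac{(e_i\cdot x)_+}{|e_i|^2}+O(|x|^2).$$

Suppose $e_i\cdot e_j<0$. Fix a small $\delta>0$ and take $x=s(e_i+\delta e_j)$ with $s\downarrow0$. Then $x\in P$, and only the $i$th term of the sum is nonzero. So $x=\Pi(x)$ lies within $O(s^2)$ of the line $\mathbb Re_i$. This is false, since two edges at a vertex are not parallel. Hence the $e_i$ are orthogonal.

*Step 2: $P$ is a box.* Each vertex has exactly $d$ orthogonal edges, and hence $d$ facets whose normals lie along those edges. Adjacent vertices share $d-1$ facets, so they have the same $d$ normal directions up to sign. The graph of a polytope is connected, so all facet normals lie along one orthogonal frame.

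*Step 3: $S$ is a grid.* Use this frame as coordinates. By (9), $\xi_i$ is uniform on some interval $[-\Delta_i,\Delta_i]$, and the training points on every edge in direction $i$ have spacing $2\Delta_i$. Let $\Gamma$ be the grid with hull $P$ and these spacings.

The projection of $K$ onto the directions of a facet is exact for the training points on that facet. It also has a bounded density away from the origin, because $K$ has compact support. By induction, $S$ and $\Gamma$ agree on every facet. Interior points of $P$ have bounded Voronoi cells in both sets. Hence $\varphi_S-\varphi_\Gamma$ has compact support, where the subscript indicates the training set.

Rounding to $\Gamma$ acts coordinate by coordinate, so the uniform marginals make $K$ exact for $\Gamma$ too. By Appendix A.3,

$$K*(\varphi_S-\varphi_\Gamma)=\Psi-\Psi=0.$$

The Fourier transform of $K$ is nonzero near the origin. The Fourier transform of $\varphi_S-\varphi_\Gamma$ therefore vanishes there, and being analytic, it vanishes everywhere. By (1), $S=\Gamma$. □

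### A.7 Proof of Theorem 6

**Necessity.** Let $K$ be exact and fix a facet $F$, which is a simplex. Choose coordinates $w=(w',w_d)$ such that $F\subseteq\{w_d=0\}$, $P\subseteq\{w_d\ge0\}$, and the circumcenter of $F$ is the origin. Let $\rho$ be the circumradius of $F$, and identify $F$ with a subset of $\mathbb R^{d-1}$. For $z\in S\setminus F$, define

$$H_z(w')=\frac1{z_d}\Big(\frac{|z|^2-\rho^2}2+\max_{y\in S\cap F}(y-z')\cdot w'\Big),\qquad H=\min_zH_z.$$

The point $z$ is strictly closer to $w$ than all of $S\cap F$ exactly when $w_d>H_z(w')$. Thus, when $N(w)$ is unique, it lies outside $F$ exactly when $w_d>H(w')$.

Apply the restriction to faces at a countable dense set of points of $F$. By continuity, almost surely

$$\xi_d\le H(x+\xi')\qquad\text{for all }x\in F.\tag{15}$$

*Step 1: $K$ concentrates near a reflected copy of $F$.* Let $B$ be a closed ball in the relative interior of $F$, at distance $\delta>0$ from its relative boundary. Below, $c$ and $C$ denote positive constants independent of $x\in B$ and of small $\varepsilon>0$.

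We have $(x,\varepsilon)\in P$, so the last coordinate of (3) gives

$$\mathbb P\big(\xi_d+\varepsilon>H(x+\xi')\big)\ge c\varepsilon.\tag{16}$$

On this event, put $w'=x+\xi'$ and choose $z$ with $H_z(w')=H(w')$. By (15),

$$H_z(w'+v)\ge\xi_d>H_z(w')-\varepsilon\qquad\text{for all }|v|\le\delta.\tag{17}$$

Suppose $z'\notin F$. Separation gives a unit vector $v$ with $(y-z')\cdot v\le-c$ for all $y\in F$. Moving by $\delta v$ then decreases $H_z$ by a fixed amount, contradicting (17) for small $\varepsilon$.

By general position, $z'$ therefore lies in the relative interior of $F$. The function $H_z-H_z(0)$ is then positively homogeneous and at least $c|\cdot|$. Moving from $w'$ toward $0$ by a distance $\min(\delta,|w'|)$ decreases it by at least $c\min(\delta,|w'|)$. So (17) gives $|w'|\le C\varepsilon$.

We also have $|\xi_d-H(w')|\le\varepsilon$, and $H$ is Lipschitz. With $q=(0,H(0))$, inequality (16) now yields

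$$\mathbb P\big(|\xi-q+(x,0)|\le C\varepsilon\big)\ge c\varepsilon\qquad\text{for all }x\in B.\tag{18}$$

*Step 2: $d=2$.* Integrate (18) over $x\in B$. For each fixed $\xi$, the set of contributing $x$ has $(d-1)$-dimensional volume $O(\varepsilon^{d-1})$. Hence $c\varepsilon\le C\varepsilon^{d-1}$ for all small $\varepsilon$, which forces $d=2$.

*Step 3: $P$ is an acute triangle.* By (18), $q-F\subseteq\operatorname{supp}K$. Now $F=[-\rho,\rho]$, and $|\xi'|\le\rho$ by (8). Taking $x=-\xi'$ in (15) shows that $\xi_2\le H(0)$.

Let $Q$ be the convex hull of $\operatorname{supp}K$. We have shown that, for every edge $F$ of $P$, the boundary of $Q$ contains a translate of $-F$ whose outward normal is the inward normal of $F$. These segments overlap at most in endpoints.

Twice the width of a planar convex body in a unit direction $\theta$ equals the total variation of $w\mapsto\theta\cdot w$ around its boundary. It follows that $Q$ is at least as wide as $P$ in every direction.

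For distinct $y,\tilde y\in S$, (8) bounds the width of $Q$ in the direction of $\tilde y-y$ by $|\tilde y-y|$. Hence $P$ lies between the lines through $y$ and $\tilde y$ perpendicular to $\tilde y-y$. So every training point lies on the boundary of $P$, and no angle of $P$ is obtuse. By general position, every training point is a vertex and no angle is right. The exterior angles exceed $\pi/2$ and sum to $2\pi$, so $P$ is an acute triangle.

**Sufficiency.** Place the circumcenter at the origin, so that $N(w)$ maximizes $y_i\cdot w$. Let $\alpha_i$ be the angle at $y_i$, and call the opposite side "side $i$". Then

$$N(x-\zeta)=y_i\iff(y_j-y_i)\cdot(\zeta-x)>0\ \text{ for both }j\ne i.\tag{19}$$

For $x$ in the interior of $P$, draw the three rays from $x$ in the directions of the inward normals of the sides. They cut the perimeter into three arcs. By (19), the masses of these arcs are the probabilities $\pi_i(x)=\mathbb P(N(x-\zeta)=y_i)$. Ties have probability zero.

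Side $i$ has length proportional to $\sin\alpha_i$, so $\zeta$ has density proportional to $1/\cos\alpha_i$ on it. Let $\{i,j,k\}=\{1,2,3\}$. Since the triangle is acute, the union of sides $i$ and $j$ projects bijectively onto side $k$. Projection multiplies lengths on side $i$ by $\cos\alpha_j$, so its projected density is proportional to $1/(\cos\alpha_i\cos\alpha_j)$. Side $j$ has the same projected density.

The ray normal to side $k$ meets this union at the point having the same projection as $x$. The cumulative mass along the perimeter up to that point is therefore affine in $x$. Hence every $\pi_i$ is affine on the interior of $P$.

As $x\to y_i$, condition (19) eventually holds for each $\zeta\ne y_i$, because $\alpha_i$ is acute. So $\pi_i(x)\to1$ and the other two probabilities tend to zero. The $\pi_i$ are thus the barycentric coordinates, and $\mathbb EN(x-\zeta)=x$.

Since $\operatorname{Fix}(K)$ is closed, it contains $P$. Lemma 9 shows that $K$ has mean zero, and Lemma 2 completes the proof. □

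### A.8 Proof of Proposition 7

An averaged kernel $K$ is orthogonally invariant, and it satisfies the hypothesis of Lemma 9 by Lemma 1. Let $g$ be the smallest distance between training points. Invariance and (8) give $|\xi|\le g/2$ almost surely.

Suppose that some $y\in S$ has nearest-neighbor distance greater than $g$. Then $N(x+\xi)=y$ almost surely for every $x$ near $y$. So $\nabla\Phi=y$ near $y$, and $y$ is isolated in $\operatorname{Fix}(K)$. This contradicts the existence of a path from $y$ to another training point. □

### A.9 Proof of Proposition 8

Place $S$ on the first axis. The normal components of the ESF are linear, so every average in (5) leaves them unchanged.

Write $x$ for the first coordinate. Let $m_\sigma(x)$ be the average of $\varphi_t'$ over $[x-\sigma,x+\sigma]$, with $m_0=\varphi_t'$. The tangential components in (5) are $(m_\sigma(x)-x)/t$, where $\sigma=\tau|v_1|$ ranges over $[0,\tau]$.

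The tangential dynamics is therefore (2), with $M_t(x)$ the point of the interval $[\min_\sigma m_\sigma(x),\max_\sigma m_\sigma(x)]\subseteq P$ nearest to $x$. This function has the continuity and Lipschitz properties required by Lemma 10. It remains to show that $|M_t-\Pi|\le C\sqrt t$, and it suffices to treat $\sqrt t\le\tau$.

Put $D=\operatorname{dist}(\cdot,S)$. By (1) and (6), for $\sigma>0$,

$$\Big|m_\sigma(x)-x-\frac{D(x-\sigma)^2-D(x+\sigma)^2}{4\sigma}\Big|\le\frac{t\log n}{2\sigma}.\tag{20}$$

**Case I: $D(x)\le\sqrt t$.** Take $\sigma=\sqrt t$. Then $D(x\pm\sigma)\le2\sqrt t$, so (20) gives $|M_t(x)-x|\le(1+\frac12\log n)\sqrt t$. Also $|x-\Pi(x)|\le\sqrt t$.

**Case II: $x\in(y_k,y_{k+1})$ and $D(x)>\sqrt t$.** The continuous function $\sigma\mapsto D(x-\sigma)-D(x+\sigma)$ is nonpositive at $\sigma=x-y_k$ and nonnegative at $\sigma=y_{k+1}-x$. Both values lie in $[\sqrt t,\tau]$, so the function has a zero in that interval. Using this zero in (20) gives $|M_t(x)-x|\le\frac12\sqrt t\log n$.

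**Case III: $x>y_n+\sqrt t$.** Here $m_{\sqrt t}(x)\le M_t(x)\le y_n$. The function $\varphi$ has slope $y_n$ on $[x-\sqrt t,x+\sqrt t]$, so (1) gives $m_{\sqrt t}(x)\ge y_n-\frac12\sqrt t\log n$. The case $x<y_1-\sqrt t$ is symmetric.

Lemma 10 now applies to the first coordinate, while the normal coordinates tend to zero. □
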